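# APPROXIMATE CHARACTERIZATION AND OPTIMIZATION OF ACHIEVABLE PERFORMANCE IN MULTICLASS G/GI/c QUEUES

Claude

*Autonomous unpublished manuscript*

We study preemptive scheduling in a queue with $c$ identical servers and $J$ customer classes. The arrival epochs are arbitrary. The classes and service times of successive customers form an i.i.d. sequence, independent of the epochs, and each class has its own service time distribution with finite mean. We show that inequalities of polymatroid type determine the achievable vectors of expected sojourn times, up to domination and a factor $Kc$. Here $K$ is a large absolute constant. For any linear holding costs, an explicit priority rule comes within this factor of the optimum. The rule uses no information about the arrival process, and no such rule can guarantee a factor of smaller order than $c$. The proofs rest on an approximate conservation law. For i.i.d. requirements with finite variance, every nonanticipating work conserving rule holds, on average over time, at most a constant multiple of $c$ times the work held by one server of speed $c$.

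*Subject classification:* Multichannel queues: preemptive priorities. Queues: optimization, bounds.

---

The designer of a priority system usually knows more about the customers than about the times at which they will come. Service times of different job types can be measured. Arrivals come in bursts, follow daily cycles and drift over time. One would therefore like to know which delays can be achieved, and by which rules, without committing to a model of the arrival stream.

Federgruen and Groenevelt (1988) answered this question for exponential service times. Under a conservation law and a supermodularity condition, they showed that the *performance space*, the set of achievable vectors of expected sojourn times, is a rescaled polymatroid base. Linear costs are then minimized by an absolute priority rule that does not depend on the arrival process. With several servers, their conservation law requires a common service rate.

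Both restrictions enter at the first step. Without exponential service, work does not determine the expected number of customers. Without a common rate, the work in a multiserver system depends on the rule.

We remove both restrictions, at the price of a factor of order $c$. The arrival epochs remain arbitrary. We assume that the pairs (class, service time) are i.i.d., independent of the epochs, and have finite mean service time. This covers independent Poisson streams and any single stream whose customers draw their classes independently. Unlike the model of Federgruen and Groenevelt, it does not give each class an arbitrary stream of its own. Our results are as follows.

(a) Work is approximately conserved. For requirements of finite variance, every nonanticipating work conserving rule has an expected time integral of work within a factor $O(c)$ of that of one server of speed $c$ (Theorem 1).

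(b) Every achievable vector lies in a set $\mathscr W^*$ defined by single server inequalities. Conversely, for every $W\in\mathscr W^*$, a randomization of at most $J+1$ priority rules gives every class $j$ a performance of at most $KcW_j$ (Theorems 2 and 3).

(c) For linear costs, one priority rule is within a factor $Kc$ of every rule, including rules that know all future epochs and classes. It is computed from the cost rates and from medians of the residual service times (Theorem 3).

(d) Every rule that does not know the future epochs loses a factor of order $c$ on some input (Theorem 4).

The constant $K$ does not depend on the load, the number of classes, the cost rates, the distributions or the number of customers. The proof gives $K=1.5\times10^6$, so these results identify an order of magnitude and are not numerical design bounds.

Exact descriptions of performance spaces go back to Coffman and Mitrani (1980). They were put in general form by Shanthikumar and Yao (1992) and Bertsimas and Niño-Mora (1996). For several servers and Poisson arrivals, Glazebrook and Niño-Mora (2001) obtained additive error bounds with class dependent exponential service. Scully, Grosof and Harchol-Balter (2020) did so for the Gittins rule with general service.

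The closest result known to us is that of Hong and Scully (2024). They treat equal holding costs and renewal arrivals with bounded mean residual interarrival time. At load $\rho$, they bound the loss of the Gittins rule by a term of order $(c-1)\log(1/(1-\rho))$ plus a term depending on the interarrival distribution. Where these additive bounds apply, they are much sharper than ours in heavy traffic. They do not cover arbitrary arrival epochs. The guarantee of Megow and Vredeveld (2014) does cover them, but it concerns completion times measured from time zero rather than sojourn times.

Some assumption on the order of the classes is necessary. If an adversary chooses that order, no rule without knowledge of the future has a guarantee depending on $c$ alone, even when service times are known. Leonardi and Raz (2007) showed this for several servers with equal costs. Bansal and Chan (2009) showed it for one server with unequal costs, and Lindermayr (2026) extended their result to randomized rules. By (c), both obstructions disappear when the adversary chooses only the epochs.

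The reason is the following. A priority rule does badly when a large, nearly finished customer is held up by a long run of other work. Such a run contains many arrivals, and each has the same chance of being large. The run therefore tends to contain a large customer whose work no rule can clear. We make this precise by counting pairs of arrivals separated by little idle capacity.

Several of our tools are borrowed. Comparison with one fast server, and summation of work over priority levels, appear in the multiserver papers cited above. Running maxima of an index are used by Scully, Harchol-Balter and Scheller-Wolf (2020) and, with rounding to powers of two, by Lindermayr et al. (2026). Lemma 3 is an elementary version of an inequality of Alon and Yuster (1995).

Section 1 presents the model and the conservation law. Section 2 treats the performance space and its optimization. Section 3 proves the estimate on which the conservation law depends. Section 4 shows that the order $c$ is best possible.

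## 1. Admissible Rules and an Approximate Conservation Law

There are $c$ servers of unit speed, and the system starts empty. Customers $1,\dots,n$ arrive at epochs $0\le a_1\le\dots\le a_n$. Customer $i$ has class $j(i)\in\{1,\dots,J\}$ and service time $V_i>0$. The pairs $(j(i),V_i)$ are i.i.d., each class has positive probability, and $\mathrm EV_i<\infty$. We write $\mathrm P_j$ for the law of the service time $V$ in class $j$. Service may be interrupted and resumed on any server without loss. A customer uses at most one server at a time.

The epochs may be random if they are independent of the pairs. We prove our estimates for fixed epochs, and they remain valid after averaging. Infinite streams are treated in Corollary 1.

**Definition 1.** A rule is *admissible* if it learns about the realized service times only by observing completions. It may randomize, leave servers idle, and know all epochs and classes in advance.

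For an admissible rule, let $\sigma_i(t)$ be the service that customer $i$ would have received by time $t$ if it never finished. Given the classes, $\sigma_i(t)$ is independent of $V_i$. For $t\ge a_i$,

$$
\text{customer } i \text{ is present at time } t \iff V_i>\sigma_i(t), \tag{1}
$$

and in that case $\sigma_i(t)$ is its attained service.

The conservation law will be applied to initial portions of the service times. We therefore state it for generic i.i.d. requirements $X_1,\dots,X_n\ge0$ with mean $m$ and $\mathrm EX^2<\infty$. A customer with requirement zero leaves at once.

**Definition 2.** A rule for these requirements is *work conserving* if

(a) all servers are busy when at least $c$ customers are present, and every customer is in service otherwise;

(b) it is nonanticipating: $X_k$ is independent of the collection formed by $X_1,\dots,X_{k-1}$ and the schedule before $a_k$.

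The *fast server* is a single server of speed $c$ that receives the same input and works whenever it can. Let

- $U(t)$ = the unfinished work in the $c$-server system;
- $F(t)$ = the unfinished work at the fast server;
- $M(t)$ = the sum of the $c$ largest *original* requirements among the customers in the $c$-server system (of all of them, if fewer than $c$ are present);
- $y(t)$ = the capacity left unused during $[0,t]$ by the $c$ servers;
- $x(t)$ = the capacity left unused during $[0,t]$ by the fast server.

No schedule with total capacity $c$ holds less work than the fast server. Hence

$$
D(t):=U(t)-F(t)=y(t)-x(t)\ge0. \tag{2}
$$

Simultaneous arrivals are inserted in order of their numbers. A subscript $i$, as in $U_i$ or $x_i$, denotes the value just before customer $i$ is inserted.

Call a customer $k<i$ *recent for $i$* if

$$
y_i-y_k\le(c-1)X_k .
$$

Let $B_i$ be the sum of the $c$ largest requirements among the customers recent for $i$, or of all of them if there are fewer than $c$.

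**Lemma 1.** *Under a work conserving rule, $M_i\le B_i$ and $D_i\le B_i$.*

**Proof.** While customer $k$ is present, capacity goes unused only when $k$ is in service, and then at rate at most $c-1$. Thus $y$ grows by at most $(c-1)X_k$ during its stay. Every customer found by $i$ is therefore recent for $i$, and $M_i\le B_i$.

If $y_i=0$, then $D_i=0$. Otherwise let $s\le a_i$ be the first time at which $y(s)=y_i$. On a short interval ending at $s$, the set of customers present is constant. It has fewer than $c$ members, because $y$ increases there. By the first paragraph and the continuity of $y$, each member is recent for $i$. Hence

$$
D_i\le y(s)-x(s)\le U(s-)\le B_i. \qquad\square
$$

The next estimate is the central step. It is proved in Section 3.

**Proposition 1.** *Under a work conserving rule,*

$$
\sum_{i=1}^n\mathrm EB_i\le 9480\,c\sum_{i=1}^n\mathrm E(F_i+X_i).
$$

**Theorem 1 (Approximate Conservation Law).** *Let $K_1=6\times10^4$. For arbitrary epochs, i.i.d. requirements with finite second moment, and any rule satisfying Definition 2,*

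$$
\mathrm E\int_0^\infty F\,dt\;\le\;\mathrm E\int_0^\infty U\,dt\;\le\;\mathrm E\int_0^\infty (U+M)\,dt\;\le\;K_1c\;\mathrm E\int_0^\infty F\,dt .
$$

**Proof.** Only the last inequality needs proof. Let $\beta(t)$ be the number of busy servers, and consider $U^2/2+UM$. This quantity starts and ends at zero.

Between arrivals, $U$ decreases at rate $\beta$ and $M$ does not increase. At arrival $i$, $U$ grows by $X_i$ and $M$ grows by at most $X_i$. Therefore

$$
\int\beta\,(U+M)\,dt\le\sum_i\Big[X_i(2U_i+M_i)+\tfrac32X_i^2\Big].
$$

When $\beta<c$, every customer present is in service. During its own service, customer $i$ contributes $X_i^2/2$ to $\int U\,dt$ and at most $X_i^2$ to $\int M\,dt$. Hence

$$
\int(c-\beta)(U+M)\,dt\le\tfrac32(c-1)\sum_iX_i^2 .
$$

Add these inequalities and take expectations. The requirement $X_i$ is independent of $(U_i,M_i)$, and Lemma 1 gives $2U_i+M_i\le2F_i+3B_i$. We obtain

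$$
c\,\mathrm E\int(U+M)\,dt\le2m\sum_i\mathrm EF_i+3m\sum_i\mathrm EB_i+\tfrac32\,cn\,\mathrm EX^2. \tag{3}
$$

Put $\Theta=\mathrm E\int F\,dt$. The same accounting applied to $F^2/2$ gives

$$
c\,\Theta=m\sum_i\mathrm EF_i+\tfrac12n\,\mathrm EX^2 .
$$

Since $m^2\le\mathrm EX^2$, it follows that

$$
m\sum_i\mathrm EF_i\le c\Theta,\qquad n\,\mathrm EX^2\le2c\Theta,\qquad m\sum_i\mathrm E(F_i+X_i)\le2c\Theta .
$$

Substituting these bounds and Proposition 1 in (3) yields

$$
\mathrm E\int(U+M)\,dt\le(2+56880c+3c)\,\Theta\le K_1c\,\Theta. \qquad\square
$$

A single customer shows that the order $c$ is necessary in Theorem 1. The bound on $M$ is needed even for $c=1$, because it controls customers that have almost no work left but still incur their full holding cost.

## 2. Characterization and Optimization of the Performance Space

For an admissible rule, let $W_j$ be the expected total sojourn time of the customers of class $j$. Division by the expected number of such customers gives their mean sojourn time. A vector $W\in\mathbb R^J$ arising in this way is called *achievable*.

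We divide the service of each class into stages. Put $q_{j0}=0$. As long as $\mathrm P_j(V>q_{jk})>0$, let

$$
q_{j,k+1}=\min\{q:\mathrm P_j(V>q)\le\tfrac12\mathrm P_j(V>q_{jk})\},\qquad d_{jk}=q_{j,k+1}-q_{jk}>0 .
$$

Thus $d_{jk}$ is a median of the residual service time at attained service $q_{jk}$:

$$
\mathrm P_j(V>q_{j,k+1})\le\tfrac12\mathrm P_j(V>q_{jk})\le\mathrm P_j(V\ge q_{j,k+1}). \tag{4}
$$

*Stage* $(j,k)$ consists of the work of a class $j$ customer at attained service in $[q_{jk},q_{j,k+1})$. A customer may finish partway through a stage. By (4), the number of stages it enters has a geometrically bounded tail.

For a set $S$ of stages, let $A^*(S)$ be the value of $\mathrm E\int F\,dt$ when each customer brings to the fast server only its work belonging to $S$. Define $\mathscr W^*$ as the set of $W\in\mathbb R^J$ for which there are numbers $u_{jk}\ge0$ with

$$
\sum_{(j,k)\in S}u_{jk}\ge A^*(S)\quad\text{for all } S, \tag{5}
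$$

$$
W_j\ge\frac13\sum_k\frac{u_{jk}}{d_{jk}},\qquad j=1,\dots,J. \tag{6}
$$

The inequalities (5) are of polymatroid type, because $A^*$ is supermodular, as in Federgruen and Groenevelt (1987). To see this, note that the fast server's work at time $t$ is $\max_{s\le t}f(S,s)$, where $f(S,s)$ is the $S$-work arriving in $[s,t]$ minus $c(t-s)$. If $s\le s'$ are maximizers for $S$ and $S'$ respectively, then

$$
f(S,s)+f(S',s')\le f(S\cup S',s)+f(S\cap S',s').
$$

**Theorem 2 (Necessary Conditions).** *Every achievable vector belongs to $\mathscr W^*$.*

**Proof.** Let $u_{jk}$ be the expected time integral of the unfinished work of stage $(j,k)$. This includes the work of customers that are present but have not yet reached that stage. The work of any set $S$ is removed at rate at most $c$, which gives (5).

For (6), fix a time $t$ and a class $j$ customer $i$ that has arrived. Condition on $\sigma_i(t)=\sigma$. We may assume $\mathrm P_j(V>\sigma)>0$, so that $\sigma$ lies in some stage $k$. For $l\ge k$, the customer's unfinished work in stage $l$ is at most $d_{jl}$, and it is zero unless $V_i>\max(\sigma,q_{jl})$. Divide by $d_{jl}$ and sum over $l$. By (4), the conditional expectation of the sum is at most

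$$
\mathrm P_j(V>\sigma)+\sum_{l>k}\mathrm P_j(V>q_{jl})\le3\,\mathrm P_j(V>\sigma).
$$

By (1), this is three times the conditional probability that the customer is present. Summing over customers and integrating over $t$ gives (6). $\square$

Now let $w=(w_1,\dots,w_J)$ be positive holding cost rates.

**Definition 3.** The *rank* $r_{jk}$ of stage $(j,k)$ is the smallest integer power of 2 that is at least

$$
\frac{\max(d_{j0},\dots,d_{jk})}{w_j}.
$$

A customer has the rank of its current stage. The rule $R(w)$ serves the $c$ customers of smallest rank, or all customers if fewer are present. Ties are broken in order of arrival.

Thus $R(w)$ is an absolute priority rule on stages. The ranks do not depend on the epochs, the class probabilities or the number of servers. A customer's rank never decreases.

Below, $r$ ranges over the integer powers of 2, and $S_r$ is the set of stages of rank at most $r$.

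**Lemma 2.** *The performance vector of $R(w)$ satisfies*

$$
\sum_jw_jW_j^{R(w)}\le4K_1c\sum_r\frac{A^*(S_r)}r .
$$

**Proof.** Fix $r$, and let $X_i$ be the work of customer $i$ belonging to $S_r$. This is an initial portion of its service. The $X_i$ are i.i.d. They have finite second moment, because $X_i$ is at most $r\max_jw_j$ times the number of stages entered.

Under $R(w)$, the customers of rank at most $r$ form a $c$-server system with requirements $X_i$ that satisfies Definition 2. Let $U^r$ and $M^r$ be the associated processes.

Consider a customer $i$ of class $j$ that is present at time $t$ with rank exactly $r$. Let $k$ be the first stage of its class with that rank. Then

$$
d_{jk}>rw_j/2. \tag{7}
$$

Call the customer *solid* if $V_i\ge q_{j,k+1}$, and *started* if its attained service exceeds $q_{jk}$. For every $\sigma\ge q_{jk}$, (4) gives

$$
\mathrm P_j(V>\sigma,\;V\ge q_{j,k+1})\ge\tfrac12\mathrm P_j(V>\sigma).
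$$

By (1), the solid customers therefore account for at least half of the expected holding cost rate of rank $r$ at time $t$.

At most $c$ customers of rank $r$ are started. Indeed, take the started customer with the largest number. At some earlier time it was served while having rank $r$. All the other started customers were then present, with rank at most $r$ and smaller numbers. They had priority over it, so there are at most $c-1$ of them.

A solid customer that is not started contributes at least $d_{jk}$ to $U^r(t)$. A solid started customer has $X_i\ge d_{jk}$, and the requirements of the started customers sum to at most $M^r(t)$. By (7), the solid customers of rank $r$ have total cost rate at most $2(U^r(t)+M^r(t))/r$.

The expected cost rate of all customers of rank $r$ is thus at most

$$
\frac4r\,\mathrm E\big(U^r(t)+M^r(t)\big).
$$

Integrate over $t$, apply Theorem 1, and sum over $r$. $\square$

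**Theorem 3 (Near-Optimality and Approximate Sufficiency).** *Let the epochs be arbitrary. Let the pairs (class, service time) be i.i.d., independent of the epochs, with finite mean service time. Put $K=1.5\times10^6$.*

(a) *For all positive $w$ and all $W\in\mathscr W^*$,*

$$
\sum_jw_jW_j^{R(w)}\le24K_1c\sum_jw_jW_j .
$$

*In particular, the expected cost of $R(w)$ is at most $Kc$ times that of any admissible rule.*

(b) *For every $W\in\mathscr W^*$, some initial randomization among at most $J+1$ rules of the form $R(w)$ has a performance vector $W'$ with $W'_j\le KcW_j$ for all $j$.*

**Proof.** (a) Let $u$ satisfy (5) and (6). Since $r_{jk}\ge d_{jk}/w_j$,

$$
\sum_r\frac{A^*(S_r)}r\le\sum_{j,k}u_{jk}\sum_{r\ge r_{jk}}\frac1r=2\sum_{j,k}\frac{u_{jk}}{r_{jk}}\le6\sum_jw_jW_j .
$$

Lemma 2 gives the stated inequality. The last assertion follows from Theorem 2 and $24K_1<K$.

(b) The vectors $W^{R(w)}$ are finite, since no sojourn time under $R(w)$ exceeds $\sum_iV_i$. Let $\mathscr C$ be their convex hull plus the nonnegative orthant.

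Suppose $KcW\notin\mathscr C$. By separation, there is a nonzero $w\ge0$ with $w\cdot W'\ge Kc\,w\cdot W$ for all $W'\in\mathscr C$. Obtain $w^\eta$ by adding $\eta>0$ to each component of $w$. By (a),

$$
Kc\;w\cdot W\le w^\eta\cdot W^{R(w^\eta)}\le24K_1c\;w^\eta\cdot W .
$$

Every $W_j$ is positive, by (6) and by (5) for $S=\{(j,0)\}$. Letting $\eta\downarrow0$ therefore contradicts $24K_1<K$. Thus $KcW\in\mathscr C$, and Carathéodory's theorem completes the proof. $\square$

Theorems 2 and 3(b) show that any achievable vector can be matched within the factor $Kc$ for all classes at once. The same factor therefore applies to any nondecreasing objective that is homogeneous of degree one, such as the largest weighted mean sojourn time.

**Corollary 1 (Long-Run Costs).** *Under the assumptions of Theorem 3, consider an infinite stream with finitely many arrivals in bounded intervals. Let $C(s)$ be the holding cost rate at time $s$ under $R(w)$. Let $T_i$ be the sojourn times under any admissible rule. For every $t>0$,*

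$$
\frac1t\,\mathrm E\int_0^tC(s)\,ds\le Kc\cdot\frac1t\,\mathrm E\sum_{i:a_i\le t}w_{j(i)}T_i .
$$

*The same inequality holds for the limits as $t\to\infty$ whenever they exist.*

**Proof.** Condition on the epochs and retain only the customers arriving by time $t$. This does not change $R(w)$ on $[0,t]$. The other rule induces an admissible rule for the retained customers, with the later customers acting as independent randomization. Apply Theorem 3(a). $\square$

For exponential service, neither stages nor rounding are needed.

**Corollary 2 (Unequal Exponential Rates).** *Under the assumptions of Theorem 3, let class $j$ have exponential service times with rate $\mu_j$. The preemptive rule that orders the classes by decreasing $w_j\mu_j$, and serves each class in order of arrival, is within a factor $K_1c$ of every admissible rule.*

**Proof.** Number the classes in that order. By (1) and lack of memory, $\sum_{j\le l}W_j/\mu_j$ is the expected time integral of the work of classes $1,\dots,l$. Under any admissible rule, it is at least the corresponding fast server value. Under the stated rule, it is at most $K_1c$ times that value, by Theorem 1. The objective is a nonnegative linear combination of these $J$ sums. $\square$

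## 3. Counting Arrivals Separated by Little Idle Capacity

We now prove Proposition 1. The first lemma bounds how quickly the number of close pairs can grow with the permitted distance.

**Lemma 3.** *For real numbers $z_1,\dots,z_n$ and an integer $h\ge1$,*

$$
\#\{k<i:|z_i-z_k|\le h\}\le hn+(2h+1)\,\#\{k<i:|z_i-z_k|<1\}.
$$

**Proof.** Denote the counts on the left and right by $P$ and $P'$. For each integer $b$, let $n_b$ be the number of points in $[b,b+1)$. Then

$$
n+2P\le\sum_{|b-b'|\le h}n_bn_{b'}\le(2h+1)\sum_bn_b^2\le(2h+1)(n+2P'). \qquad\square
$$

For $k<i$, consider a fast server that is empty at $a_k$ and receives only customers $k+1,\dots,i-1$. Let $I_{ki}$ be its unused capacity during $[a_k,a_i]$. This is a function of $X_{k+1},\dots,X_{i-1}$ alone.

In the actual fast server we may give these customers priority without changing the total work. The older work $F_k+X_k$ is then offered capacity $I_{ki}$. Hence

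$$
x_i-x_k=(I_{ki}-F_k-X_k)^+,\qquad F_i\ge X_k-I_{ki}. \tag{8}
$$

For $\delta>0$, put

$$
G(\delta)=\sum_i\mathrm P(F_i+X_i\ge\delta).
$$

The next lemma shows that many close pairs force the fast server to hold substantial work.

**Lemma 4.** *Let $0<p\le\mathrm P(X\ge3\delta)$ and $z_i=x_i/\delta+p\,i$. For every integer $h\ge1$,*

$$
p\;\mathrm E\,\#\{k<i:z_i-z_k\le h\}\le(7h+3)\,G(\delta).
$$

**Proof.** The $z_i$ are increasing, and $pn\le G(\delta)$. By Lemma 3, it suffices to show that the expected number of pairs $k<i$ with $z_i-z_k<1$ is at most $3G(\delta)/p$. Such a pair satisfies $x_i-x_k<\delta$ and $i-k<1/p$.

Each $k$ is the first member of at most $1/p$ such pairs. Those with $F_k+X_k\ge\delta$ therefore have expected number at most $G(\delta)/p$.

Every remaining pair has $I_{ki}<2\delta$, by (8). Fix $i$ and let

$$
\mathcal K=\{k<i:I_{ki}<2\delta\}.
$$

At most $\min(|\mathcal K|,1/p)$ of the remaining pairs have second member $i$. Let $\Omega$ be the event that some $k\in\mathcal K$ has $X_k\ge3\delta$. On $\Omega$, (8) gives $F_i>\delta$.

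Inspect the members of $\mathcal K$ in decreasing order, and stop after finding one with requirement at least $3\delta$. Let $\nu$ be the number inspected. Whether $k$ is inspected depends only on $X_{k+1},\dots,X_{i-1}$, and so is independent of $X_k$. Thus

$$
\mathrm P(\Omega)=\mathrm P(X\ge3\delta)\,\mathrm E\nu\ge p\,\mathrm E\nu .
$$

Outside $\Omega$ we have $\nu=|\mathcal K|$. Consequently

$$
\mathrm E\min(|\mathcal K|,1/p)\le\mathrm E\nu+\frac{\mathrm P(\Omega)}p\le\frac2p\,\mathrm P(F_i>\delta).
$$

Summation over $i$ bounds the expected number of remaining pairs by $2G(\delta)/p$. $\square$

**Proof of Proposition 1.** For $v>0$, say that customer $k$ has *scale $v$* if $v\le X_k<2v$. Let $N_i(v)$ be the smaller of $c$ and the number of scale $v$ customers that are recent for $i$. Customer $k$ has scale $v$ for a set of values of $v$ of length $X_k/2$. Hence

$$
B_i\le2\int_0^\infty N_i(v)\,dv. \tag{9}
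$$

Fix $v$ and put $p=\mathrm P(v\le X<2v)$. If $p=0$, then $N_i(v)=0$ almost surely. Otherwise let $H=\lceil c/p\rceil$, so that $c\le pH\le2c$. For $k<i$, define

$$
\chi_{ki}=\mathbf 1\{D_k>16cv\}+\mathbf 1\{x_i-x_k\le18cv\}.
$$

If a scale $v$ customer $l$ is recent for $i$, then (2) gives, for every $k$ with $l\le k<i$,

$$
x_i-x_k\le y_i-y_k+D_k\le2(c-1)v+D_k. \tag{10}
$$

We distinguish two cases. Sums over $k$ below run over $\max(1,i-H)\le k<i$.

*Case 1: some scale $v$ customer $l<i-H$ is recent for $i$.* The sum then has $H$ terms, and (10) gives $\chi_{ki}\ge1$ for each of them. Therefore

$$
N_i(v)\le c\le p\sum_k\chi_{ki}.
$$

*Case 2: there is no such customer.* Then $N_i(v)$ is at most the number of indices $k$ in the sum that have scale $v$ and are recent for $i$. For such a $k$, either $D_k>16cv$, or (8) and (10) with $l=k$ give

$$
I_{ki}-F_k\le x_i-x_k+X_k\le18cv .
$$

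Each of the events $\{D_k>16cv\}$ and $\{I_{ki}-F_k\le18cv\}$ is independent of $X_k$. By (8), the second implies $x_i-x_k\le18cv$. It follows that

$$
\mathrm P(k\text{ has scale }v\text{ and is recent for }i)\le p\,\mathrm E\chi_{ki}.
$$

Adding the bounds for the two cases gives

$$
\mathrm EN_i(v)\le2p\sum_k\mathrm E\chi_{ki}. \tag{11}
$$

Now sum (11) over $i$. Each $k$ occurs at most $H$ times, so the first indicator contributes at most $4c\sum_{k=1}^n\mathrm P(D_k>16cv)$.

For the second indicator, apply Lemma 4 with $\delta=v/3$. The pairs in question have

$$
z_i-z_k\le54c+pH\le56c .
$$

Their contribution is at most $2(392c+3)G(v/3)\le790c\,G(v/3)$. Thus

$$
\sum_i\mathrm EN_i(v)\le4c\sum_i\mathrm P(D_i>16cv)+790c\,G(v/3).
$$

Integrating over $v$ and using (9), we obtain

$$
\sum_i\mathrm EB_i\le\frac12\sum_i\mathrm ED_i+4740c\sum_i\mathrm E(F_i+X_i).
$$

By Lemma 1, $D_i\le B_i$. Also $\mathrm EB_i\le nm<\infty$. The first term on the right can therefore be absorbed into the left side, which proves the proposition. $\square$

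## 4. The Cost of Not Knowing the Arrival Epochs

Theorem 3 compares $R(w)$ with the best rule for the same $c$ servers. One might suspect that the factor $c$ comes only from using the fast server in the proof. We show that it is unavoidable.

Call an admissible rule *online* if its decisions up to any time do not depend on later arrival epochs. Every $R(w)$ is online.

**Theorem 4 (Lower Bound).** *For each $c\ge2$ there is a system with $c+1$ classes drawn i.i.d., deterministic service times and unit holding costs, with the following property. For every online rule, randomized or not, there is a finite deterministic sequence of epochs on which its expected cost is at least $c/4096$ times that of some admissible rule.*

**Proof.** For $s=1,\dots,c$, put

$$
L_s=c(2c)^s,\qquad \ell=L_c,\qquad \epsilon=\frac1{32\ell},\qquad \pi_s=\epsilon c^{-s},\qquad h_s=\frac c{32\pi_s}.
$$

Also put $h_0=1/(2\epsilon)$ and $\tau=2(h_0+h_c)$. All the $h_s$ are integers, and $\sum_s\pi_s\le\epsilon$.

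A customer belongs to class $s$ with probability $\pi_s/(2c\ell)$, and then has service time $1+L_s$. All other customers belong to class 0 and have service time 1. We call a customer's first unit of work *basic* and the remainder *extra*.

We first choose the epochs at random. There are $\tau$ rounds. Each round consists of $\ell$ slots of unit length, with $c$ arrivals at the start of every slot. It is followed by a pause of type $s$ and length $L_s/c$ with probability $\pi_s$, and by no pause otherwise. These choices are independent. The expected number of class $s$ arrivals per round is $\pi_s/2$.

*A rule that knows the epochs.* Suppose a round will be followed by a pause of type $s$, and a class $s$ customer remains from an earlier round. Assign one server to its extra work during the first $L_s$ slots. Give all other capacity to basic work, in order of arrival. This leaves $L_s$ basic units, which the $c$ servers clear during the pause. In all other rounds, serve only basic work. Every round then starts with no basic work outstanding.

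Let $N_{st}$ be the number of class $s$ customers present at the start of round $t$. During the round, this number gains a binomial variable of mean $\pi_s/2$. If it was positive, it also loses one with probability $\pi_s$. Hence

$$
\mathrm EN_{s,t+1}^2-\mathrm EN_{st}^2\le-\pi_s\mathrm EN_{st}+2\pi_s .
$$

Summing over $t$ gives

$$
\sum_{t\le\tau}\mathrm EN_{st}\le2\tau,\qquad \mathrm EN_{s,\tau+1}^2\le2\pi_s\tau .
$$

A round and its pause last at most $2\ell$. The expected cost has three parts.

- At most $c$ customers have unfinished basic work, or at most $c+\ell$ in a round with a pause. They cost at most $2\ell\tau(c+\epsilon\ell)$.
- During the rounds and pauses, customers of classes $1,\dots,c$ cost at most $6c\ell\tau$.
- Serving the customers left at the end one at a time costs at most $\ell\,\mathrm E(\sum_sN_{s,\tau+1})^2\le2c\epsilon\ell\tau$.

The expected total is therefore at most

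$$
12c\ell\tau. \tag{12}
$$

*An online rule.* Let $\Gamma$ be its expected total cost. Let $Y$ be the extra work it performs during the slots of the first $\tau-h_0$ rounds.

Each slot brings exactly $c$ units of basic work. Extra work performed in a slot therefore adds at least as much to the backlog of basic work, and this addition persists until a pause. The number of customers present is at least that backlog.

The extra work done in the slots of round $t$ is independent of the pauses following rounds $t,\dots,t+h_0-1$. With probability at least $1-h_0\epsilon=1/2$, there are no such pauses. Consequently

$$
\Gamma\ge\frac{\ell h_0}2\,\mathrm EY=\frac\ell{4\epsilon}\,\mathrm EY. \tag{13}
$$

Consider a class $s$ customer arriving in round $t\le\tau/2$, and the pauses following rounds $t,\dots,t+h_s-1$. Since $\pi_sL_s/c=\epsilon2^s$, the pauses of types at most $s$ have expected total length at most

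$$
2h_s\pi_sL_s/c=L_s/16 .
$$

A pause of higher type occurs with probability at most $h_s\pi_s/(c-1)\le1/16$. By Markov's inequality, all these pauses have total length below $L_s/2$ with probability at least $3/4$.

On that event, either the customer stays through the slots of rounds $t+1,\dots,t+h_s$, or it contributes at least $L_s/2$ to $Y$. In the first case its sojourn time is at least $\ell h_s$. In the second, its contribution to $\ell Y/(4\epsilon)$ is at least $\ell L_s/(8\epsilon)\ge\ell h_s$.

The expected number of class $s$ arrivals in the first $\tau/2$ rounds is $\pi_s\tau/4$. Using (13),

$$
2\Gamma\ge\Gamma+\frac\ell{4\epsilon}\mathrm EY\ge\sum_{s=1}^c\frac34\cdot\frac{\pi_s\tau}4\cdot\ell h_s=\frac{3c^2\ell\tau}{512}.
$$

Thus $\Gamma$ is at least $c/4096$ times the bound (12). This comparison holds on average over the finitely many pause patterns, so it holds for at least one of them. $\square$

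Theorems 3 and 4 show that, with i.i.d. customers and arbitrary epochs, the best guarantee available to an online rule is of exact order $c$. They do not determine the best constant. They also leave open whether the Gittins rule, whose ranks can decrease during service, has a guarantee of the same order.

## References

ALON, N., AND R. YUSTER. 1995. The 123 Theorem and Its Extensions. *J. Combin. Theory Ser. A* **72**, 322–331.

BANSAL, N., AND H.-L. CHAN. 2009. Weighted Flow Time Does Not Admit $O(1)$-Competitive Algorithms. In *Proc. 20th ACM-SIAM Symposium on Discrete Algorithms*, 1238–1244.

BERTSIMAS, D., AND J. NIÑO-MORA. 1996. Conservation Laws, Extended Polymatroids and Multiarmed Bandit Problems; A Polyhedral Approach to Indexable Systems. *Math. Opns. Res.* **21**, 257–306.

COFFMAN, E., AND I. MITRANI. 1980. A Characterization of Waiting Time Performance Realizable by Single-Server Queues. *Opns. Res.* **28**, 810–821.

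FEDERGRUEN, A., AND H. GROENEVELT. 1987. The Impact of the Composition of the Customer Base in General Queueing Models. *J. Appl. Prob.* **24**, 709–724.

FEDERGRUEN, A., AND H. GROENEVELT. 1988. Characterization and Optimization of Achievable Performance in General Queueing Systems. *Opns. Res.* **36**, 733–741.

GLAZEBROOK, K. D., AND J. NIÑO-MORA. 2001. Parallel Scheduling of Multiclass M/M/m Queues: Approximate and Heavy-Traffic Optimization of Achievable Performance. *Opns. Res.* **49**, 609–623.

HONG, Y., AND Z. SCULLY. 2024. Performance of the Gittins Policy in the G/G/1 and G/G/k, With and Without Setup Times. arXiv:2304.13231.

LEONARDI, S., AND D. RAZ. 2007. Approximating Total Flow Time on Parallel Machines. *J. Comput. Syst. Sci.* **73**, 875–891.

LINDERMAYR, A. 2026. Weighted Flow Time Does Not Admit Constant-Competitive Randomized Algorithms. arXiv:2611.30319.

LINDERMAYR, A., G. SCHÄFER, J. SCHLÖTER AND L. STOUGIE. 2026. Online Flow Time Minimization with Gradually Revealed Jobs. arXiv:2602.12716.

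MEGOW, N., AND T. VREDEVELD. 2014. A Tight 2-Approximation for Preemptive Stochastic Scheduling. *Math. Opns. Res.* **39**, 1297–1310.

SCULLY, Z., I. GROSOF AND M. HARCHOL-BALTER. 2020. The Gittins Policy Is Nearly Optimal in the M/G/k under Extremely General Conditions. *Proc. ACM Meas. Anal. Comput. Syst.* **4**(3).

SCULLY, Z., M. HARCHOL-BALTER AND A. SCHELLER-WOLF. 2020. Simple Near-Optimal Scheduling for the M/G/1. *Proc. ACM Meas. Anal. Comput. Syst.* **4**(1).

SHANTHIKUMAR, J. G., AND D. D. YAO. 1992. Multiclass Queueing Systems: Polymatroidal Structure and Optimal Scheduling Control. *Opns. Res.* **40**, S293–S299.
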